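\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ap}{\overline{a}}
\newcommand{\ab}{\underline{a}}
\newcommand{\wb}{\underline{w}}
\newcommand{\vinf}{v_{\infty}}
\newcommand{\qs}{q_{\star}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Closed Forms, Expansions and Iteration Bounds for the Minimum Time Control\\ of a Vehicle subject to Linear and Quadratic Drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum time manoeuvre of a vehicle with bounded acceleration and with linear and quadratic drag consists of two explicit arcs, joined at a switching point that is found numerically. We determine when this numerical step can be avoided. Suppose that some drag is present and that the initial speed differs from the asymptotic speed. Then the minimum time, as a function of the distance, can be written with radicals, exponentials and quadratures in exactly three situations: there is no linear drag; there is no quadratic drag and the ratio of the acceleration bounds is $1/3$, $1/2$, $1$, $2$ or $3$; or the parameters are those of one exceptional vehicle, unique up to units. We also list the cases gained by allowing all algebraic functions, and show that the Lambert function then adds none.

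For every vehicle with drag, the switching speed is given by one Markov function for all feasible boundary data. This yields a series with an exactly known radius of convergence, and Pad\'e approximants that always converge. When the initial speed is below the asymptotic one, a Newton iteration with an explicit starter has logarithmic error below $2^{1-2^n}$ after $n\geq1$ steps in exact arithmetic, whatever the parameters.
\end{abstract}

\end{frontmatter}

\section{Introduction and Motivation}

Many planners for car-like robots first choose a path and then compute the fastest speed law along it~\cite{Velenis,Frego}. The second task is repeated for every segment of every candidate path. It is therefore valuable to solve it by a formula or, failing that, by a procedure whose cost is known in advance.

Bertolazzi and Frego~\cite{BF} studied the basic module of such a planner, a vehicle with asymmetric acceleration bounds that is slowed by linear and quadratic drag. They gave stable formulas for the accelerating and braking arcs. Their solution is \emph{semi-analytical}, because the intersection of the arcs is left to Newton's method. They mention, without proof, a reduction to one equation on which that method always converges, and they give no bound on the number of iterations.

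Fully explicit solutions are known for simpler models: without drag~\cite{Romano}, with linear drag and symmetric bounds~\cite{Athans}, and with quadratic drag alone~\cite{Taitler}. This raises a question that we have not found in the literature. \emph{For which vehicles can the semi-analytical solution be made analytical, and how much numerical work is needed for the others?}

We give a complete classification for the first part (Theorems~\ref{th:wide} and~\ref{th:list}). Up to units, exactly one vehicle with both kinds of drag is solvable by radicals and quadratures. For the second part we show that the switching speed is a Markov function of one number, which collects all the boundary data (Theorem~\ref{th:markov}). Its Taylor series may diverge for short manoeuvres, much as the series solution of Kepler's equation diverges beyond the Laplace limit, and we locate the threshold. Its Pad\'e approximants converge for all feasible data. The same structure shows that, if the vehicle starts below its asymptotic speed, six Newton steps always reduce the logarithmic error below $2^{-63}$ (Theorem~\ref{th:newton}). This includes vanishingly small drag coefficients, accelerations and distances.

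The tools come from several sources. The argument with commuting derivations goes back to Rosenlicht~\cite{Rosenlicht}; see also Noordman, van der Put and Top~\cite{NPT}. We combine it with a theorem of Ritt~\cite{Ritt}. Series for related inverse functions are given in~\cite{Mezo,Castle}, and Stieltjes representations of the Lambert function in~\cite{Kalugin}. Our continuation along rays follows Liu and Pego~\cite{LiuPego}. When the quadratic drag vanishes, Theorem~\ref{th:markov} is equivalent to the known Pick property of the Fuss--Catalan generating function, which they prove in that way. The aim of a starter that is valid for all parameters is taken from the work of Avenda\~no, Mart\'in-Molina and Ortigas-Galindo on Kepler's equation~\cite{Avendano}.

In Section~\ref{sec:ocp} we reduce the Optimal Control Problem (OCP) to the inversion of one function. Section~\ref{sec:closed} classifies the closed forms. Section~\ref{sec:markov} derives the integral representation and the expansions, and Section~\ref{sec:newton} proves the uniform bound for Newton's method. Section~\ref{sec:ex} gives three examples, and the last section contains the conclusions.

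\section{The Optimal Control Problem}\label{sec:ocp}

Let $\ap,\ab>0$ and $c_0,c_1\geq0$, with $c_0+c_1>0$, and put $D(v)=c_0v+c_1v^2$. The problem of~\cite{BF} is to minimise $T$ over forward motions subject to
\begin{equation}\label{eq:ocp}
\begin{gathered}
 s'(t)=v(t),\qquad v'(t)=a(t)-D(v(t)),\qquad -\ab\leq a(t)\leq\ap,\\
 s(0)=0,\qquad s(T)=L>0,\qquad v(0)=v_i\geq0,\qquad v(T)=v_f\geq0 .
\end{gathered}
\end{equation}
We assume throughout that the data are feasible. By~\cite[Section~2]{BF}, the optimal control equals $\ap$ up to a time $t_\sigma$ and $-\ab$ afterwards. We write $s_\sigma$ and $v_\sigma>0$ for the position and the speed at the switch. Once $v_\sigma$ is known, the formulas of~\cite{BF} give the whole manoeuvre.

The asymptotic speed $\vinf$ is the positive root of $D(v)=\ap$. We use the constants
\[
 w=\sqrt{c_0^2+4\ap c_1},\qquad \wb=\sqrt{c_0^2-4\ab c_1},\qquad
 k=\frac{c_1\vinf^2}{\ap}\in[0,1],\qquad b=\frac{\ab}{\ap},
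\]
where $\wb$ may be imaginary. The number $k$ is the quadratic share of the drag at speed $\vinf$. One has $w=(1+k)\ap/\vinf$ and $c_0/w=(1-k)/(1+k)$. In the variable $x=v/\vinf$ the drag is $\ap\,d(x)$, where
\[
 d(x)=(1-k)x+kx^2,\qquad 1-d(x)=(1-x)(1+kx).
\]
The scaled values of $v_i,v_f,v_\sigma$ are $x_i,x_f,x_\sigma$. Define the elementary functions
\begin{equation}\label{eq:prq}
 p(x)=(1-x)(1+kx)^{1/k},\qquad
 r(x)=\exp\Big(-\int_0^x\frac{(1+k)u}{b+d(u)}\,\dd u\Big),\qquad q(x)=p(x)r(x),
\end{equation}
where $(1+kx)^{1/k}$ means $e^x$ if $k=0$.

\begin{lemma}\label{lem:q}
We have
\begin{gather}
 \frac{q'}{q}=-\lambda,\qquad \lambda(x)=\frac{(1+k)(1+b)\,x}{(1-d(x))(b+d(x))},\label{eq:lambda}\\
 q(x)=\frac{b\,(1-d(x))}{b+d(x)}\,e^{I(x)},\qquad
 I(x)=\int_0^x\frac{(1-k)(1+b)}{(1+ku)(b+d(u))}\,\dd u.\label{eq:qI}
\end{gather}
Moreover $q'<0$ on $(0,\infty)$, and $q$ maps $(0,\infty)$ onto $(-R,1)$, where
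\[
 R=b\,e^{I(\infty)}\geq b
\]
is infinite only for $k=0$.
\end{lemma}

\begin{proof}
Adding $p'/p=-(1+k)x/(1-d)$ and $r'/r=-(1+k)x/(b+d)$ gives~\eqref{eq:lambda}. Since $d'=(1+k)x+(1-k)(1-x)$, the logarithmic derivative of $(1-d)/(b+d)$ is $-\lambda-I'$. Both sides of~\eqref{eq:qI} are analytic on $[0,\infty)$ and equal $1$ at $0$, so they coincide. Hence $q'=-b(1+k)(1+b)\,x\,e^{I}/(b+d)^2<0$. Letting $x\to\infty$ in~\eqref{eq:qI} gives the range.
\end{proof}

Let $X:(-R,1)\to(0,\infty)$ be the inverse of $q$. It depends only on $k$ and $b$, and $X(0)=1$.

\begin{lemma}\label{lem:red}
For all feasible data,
\begin{equation}\label{eq:qs}
 x_\sigma=X(\qs),\qquad \qs=p(x_i)\,r(x_f)\,e^{-wL/\vinf}\in(-R,1).
\end{equation}
The number $\qs$ has the sign of $\vinf-v_i$.
\end{lemma}

\begin{proof}
Along the first arc $\dd p(x)/\dd s=-(w/\vinf)p(x)$, and along the second $\dd r(x)/\dd s=(w/\vinf)r(x)$. Therefore
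\[
 p(x_\sigma)=p(x_i)e^{-ws_\sigma/\vinf},\qquad r(x_\sigma)=r(x_f)e^{-w(L-s_\sigma)/\vinf}.
\]
The product of these identities is $q(x_\sigma)=\qs$.
\end{proof}

\section{Classification of the Closed Form Solutions}\label{sec:closed}

In this section we fix the vehicle and the speeds $v_i\neq\vinf$ and $v_f$, and let $L$ vary in an open interval of feasible lengths. The excluded case $v_i=\vinf$ is trivial, since then $v_\sigma=\vinf$. By Lemma~\ref{lem:red}, $x_\sigma$ is a nonconstant analytic function of $\Lambda=wL/\vinf$. Writing $\partial=\dd/\dd\Lambda$, we have
\begin{equation}\label{eq:ode}
 \partial x_\sigma=1/\lambda(x_\sigma).
\end{equation}

A \emph{tower} is a chain $\CC=K_0\subset K_1\subset\dots\subset K_N$ of differential fields of meromorphic functions on a small disc about some point of the interval. Each step has the form $K_{j+1}=K_j(\theta)$ and is of one of four types:
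\begin{center}
 (a) $\partial\theta\in K_j$;\qquad (b) $\partial\theta/\theta\in K_j$;\qquad
 (c) $\theta$ algebraic over $K_j$;\qquad (d) $\theta e^\theta\in K_j$.
\end{center}
A function is \emph{expressible by quadratures} if it belongs to a tower with steps (a) and (b) only. This covers radicals, exponentials, logarithms, trigonometric functions and their inverses, and indefinite integrals, nested in any way. A function is \emph{expressible in the wide sense} if it belongs to any tower. Roots of arbitrary polynomials and branches of the Lambert function are then also allowed.

It does not matter which unknown of the OCP we consider. Equation~\eqref{eq:ode} and the dynamics on the two arcs give
\[
 \frac{\dd T}{\dd L}=\frac1{v_\sigma},\qquad
 \frac{\dd s_\sigma}{\dd L}=\frac{\ab+D(v_\sigma)}{\ap+\ab},\qquad
 \frac{\dd t_\sigma}{\dd L}=\frac{\ab+D(v_\sigma)}{(\ap+\ab)v_\sigma}.
\]
Each of $T,s_\sigma,t_\sigma$ is thus obtained from $v_\sigma$ by a quadrature. Conversely, $v_\sigma$ is obtained from any of them by a differentiation and at most one square root. In either sense, all four functions are expressible or none is, and we speak simply of \emph{the solution}.

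The answer depends on the poles of the differential $\omega=\lambda(x)\,\dd x$ on the projective line. They are found by partial fractions.
\begin{itemize}
\item If $k=0$, the poles $1,-b,\infty$ are simple, with residues $-1,-b,1+b$. The only zero is $0$, and it is simple.
\item If $k>0$, the poles $1$ and $-1/k$ are simple, with residues $-1$ and $-1/k$. The other poles are the roots $-\alpha_1,-\alpha_2$ of $b+d$, where
\[
 \alpha_{1,2}=\frac{c_0\mp\wb}{2c_1\vinf},\qquad \alpha_1+\alpha_2=\frac{1-k}{k}.
\]
If $\wb\neq0$ they are simple, with residues $\frac{1+k}{2k}(1\mp c_0/\wb)$. If $\wb=0$ they merge into a double pole with residue $(1+k)/k$. The zeros are $0$ and $\infty$, and both are simple.
\end{itemize}

\subsection{Solutions in the wide sense}

\begin{lemma}\label{lem:res}
If the solution is expressible in the wide sense, all poles of $\omega$ are simple and all residues are rational.
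\end{lemma}

\begin{proof}
Write $x=x_\sigma$, which is transcendental over $K_0$. Take the first $j$ for which $x$ is algebraic over $K_{j+1}=K(\theta)$, where $K=K_j$. Then $x$ and $\theta$ are transcendental over $K$, and the differential field $F=K(x,\theta)$ is algebraic over both $K(x)$ and $K(\theta)$. The step is of type (a), (b) or (d). Hence $\eta(\theta)\,\partial\theta\in K$, where $\eta(\theta)$ is respectively $1$, $1/\theta$ or $1+1/\theta$.

Let $\Delta$ be the derivation of $F$ that vanishes on $K$ and has $\Delta x=1/\lambda(x)$. By~\eqref{eq:ode}, $\Delta$ and $\partial$ agree on $\CC(x)$. Their commutator vanishes on $K$ and on $x$, and therefore on $F$. Consequently
\[
 \partial\big(\eta(\theta)\Delta\theta\big)=\Delta\big(\eta(\theta)\partial\theta\big)=0 .
\]
So $\eta(\theta)\Delta\theta$ is a constant $c\in\CC$. It is nonzero, because otherwise $\Delta$ would vanish on $K(\theta)$ and hence on $F$. Let $\overline K$ be an algebraic closure of $K$. On the smooth projective curve over $\overline K$ with function field $\overline K(x,\theta)$ we obtain
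\begin{equation}\label{eq:forms}
 \eta(\theta)\,\dd\theta=c\,\lambda(x)\,\dd x .
\end{equation}
When a differential is pulled back to this curve, regular points stay regular, simple poles stay simple and multiple poles stay multiple. Residues are multiplied by positive integers.

In case (a) the left side of~\eqref{eq:forms} has no residues, whereas $\omega$ has residue $-1$ at $1$. This is impossible.

In case (d) the left side has a multiple pole, so $k>0$ and $\wb=0$. Write $\omega=\dd\big(\alpha/(x+\alpha_1)\big)+\omega_1$, where $\alpha\neq0$ and $\omega_1$ has three simple poles. Then
\[
 \dd\Big(\theta-\frac{c\alpha}{x+\alpha_1}\Big)=c\,\omega_1-\frac{\dd\theta}{\theta}.
\]
The right side has at most simple poles, while every pole of an exact differential is multiple. The function in parentheses therefore has no poles and is constant. Thus $\theta$ is a M\"obius function of $x$ over $\overline K$, and $c\,\omega_1=\dd\theta/\theta$ has only two poles on the $x$-line. This is a contradiction.

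In case (b) the left side has simple poles with integer residues. Hence the poles of $\omega$ are simple and its residues have rational ratios. One residue is $-1$, so all are rational.
\end{proof}

\begin{theorem}\label{th:wide}
Let $v_i\neq\vinf$. The solution is expressible in the wide sense if and only if one of the following holds:
\begin{enumerate}
\item $c_0=0$;
\item $c_1=0$ and $\ab/\ap$ is rational;
\item $c_0c_1>0$, $c_0^2>4\ab c_1$, and both $c_0/w$ and $c_0/\wb$ are rational.
\end{enumerate}
In these cases the Lambert function is not needed.
\end{theorem}

\begin{proof}
By the list of poles, these are exactly the cases in which $\omega$ has simple poles with rational residues. Necessity follows from Lemma~\ref{lem:res}. Conversely, if $m$ is a common denominator of the residues, then $q^m$ is a rational function by~\eqref{eq:lambda}. So $x_\sigma$ is algebraic over $\CC(\qs^m)$, and $\qs^m$ is an exponential function of $L$.
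\end{proof}

\subsection{Solutions by quadratures}

Assume case 2 or 3 of Theorem~\ref{th:wide}, and let $m_1$ be the least common denominator of the residues. For a constant $C$,
\begin{equation}\label{eq:f}
 q^{m_1}=
 \begin{cases}
 C\,(x-1)^{m_1}(x+b)^{m_2} & \text{in case 2},\\[1mm]
 C\,(x-1)^{m_1}(x+1/k)^{m_2}(x+\alpha_1)^{m_3}(x+\alpha_2)^{-n} & \text{in case 3}.
 \end{cases}
\end{equation}
The $m_j$ are positive integers with no common factor, and $n$ denotes their sum. In case 2 we have $m_2=bm_1$. In case 3 we have $0<\alpha_1<\alpha_2$ and
\begin{equation}\label{eq:m}
 m_2=\frac{m_1}{k}>m_1,\qquad m_3=m_1\,\frac{1+k}{2k}\Big(\frac{c_0}{\wb}-1\Big).
\end{equation}
Put $\tau=x$ in case 2 and $\tau=1/(x+\alpha_2)$ in case 3. Then $q^{m_1}=f(\tau)$ for a polynomial $f$ of degree $n$ with respectively two or three distinct roots. The critical points of $f$ that are not roots are the zeros of $\omega$. These are $x=0$, with critical value $1$, and in case 3 also $x=\infty$, with critical value $(-R)^{m_1}$.

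\begin{lemma}\label{lem:indec}
The polynomial $f$ is not a composition of two polynomials of degree at least $2$.
\end{lemma}

\begin{proof}
Suppose that $f=f_1\circ f_2$ is such a composition, and that $f_1$ has $\ell$ distinct roots. If $\ell=1$, every $m_j$ is divisible by $\deg f_1$, which is false. So $\ell\geq2$. Since $f_2$ has $\deg f_2-1$ critical points counted with multiplicity, $f$ has at least $(\ell-1)\deg f_2+1\geq3$ distinct roots. We are therefore in case 3, with $\ell=\deg f_2=2$, and the critical point of $f_2$ is a root of $f$.

Consider the involution that preserves $f_2$, as a M\"obius map $\iota$ of the $x$-line. It fixes $-\alpha_2$ and one of the points $1,-1/k,-\alpha_1$, and it exchanges the other two. It preserves $\omega=-\dd f/(m_1f)$, so it permutes the zeros $0$ and $\infty$. Both of its fixed points are poles of $\omega$, hence it exchanges these zeros. Thus $\iota(x)=\alpha_2^2/x$.

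The second fixed point $\alpha_2$ is positive, so it equals $1$. It follows that $\alpha_1=k$. Now $\alpha_1+\alpha_2=(1-k)/k$ gives $k=\sqrt2-1$, whereas $k$ is rational in case 3.
\end{proof}

We use the following result of Ritt~\cite{Ritt}. \emph{Let $f$ be a complex polynomial of degree $n\geq5$ that is not a composition of polynomials of lower degree. If its inverse is expressible by radicals, then up to affine changes of the two variables $f$ is $\tau^n$ or the Chebyshev polynomial of degree $n$.} We can now prove the main result of this section.

\begin{theorem}\label{th:list}
Let $v_i\neq\vinf$. The solution is expressible by quadratures if and only if one of the following holds:
\begin{enumerate}
\item $c_0=0$;
\item $c_1=0$ and $\ab/\ap\in\{\frac13,\frac12,1,2,3\}$;
\item $\ap\,c_1=2c_0^2$ and $\ab\,c_1=\frac4{25}c_0^2$.
\end{enumerate}
In these cases $x_\sigma$ is expressible by radicals in $\qs$.
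\end{theorem}

\begin{proof}
If $c_0=0$, then $k=1$, and~\eqref{eq:qI} gives $x_\sigma^2=b(1-\qs)/(b+\qs)$. Otherwise, by Theorem~\ref{th:wide}, we may assume~\eqref{eq:f}. The equation to be solved is $f(\tau)=Q$, where $Q=\qs^{m_1}$ is transcendental over $\CC$. If $n\leq4$ it is solvable by radicals. We show that $n\leq4$ is also necessary.

Suppose that $x_\sigma$ belongs to a tower with steps (a) and (b). We may assume that $K_1=\CC(Q)$. Each step is either transcendental or cyclic. Indeed, let $\theta$ be algebraic of degree $m$ over $K_j$. In case (a), $m\theta-\operatorname{Tr}\theta$ is constant, so $\theta\in K_j$. In case (b), $\theta^m$ divided by the norm of $\theta$ is constant, so $\theta^m\in K_j$.

Let $\Gamma$ be the Galois group of $f(\tau)-Q$ over $K_1$, which is transitive on the roots. Each later step replaces the Galois group by a normal subgroup with cyclic quotient. The last term $\Gamma_\infty$ of the derived series of $\Gamma$ is thus contained in the group over $K_N$, and so it fixes a root. Being normal in a transitive group, it fixes all the roots. Hence $\Gamma$ is solvable, and the inverse of $f$ is expressible by radicals.

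Suppose now that $n\geq5$. Then $f$ has a multiple root as well as the critical point $x=0$, so it is not equivalent to $\tau^n$. A Chebyshev polynomial has only simple critical points and only two finite critical values. The first property forces all $m_j\leq2$, so that we are in case 3 with $(m_1,m_2,m_3)=(1,2,2)$. But then $0$, $1$ and $-R$ are three distinct critical values. By Lemma~\ref{lem:indec} and Ritt's theorem, $n\geq5$ is impossible.

It remains to list the cases with $n\leq4$. If $c_1=0$, the coprime pairs with $m_1+m_2\leq4$ give the five ratios. If $c_0c_1>0$, the inequality $m_2>m_1$ leaves only the triple $(1,2,1)$. By~\eqref{eq:m}, this means $k=1/2$ and $c_0/\wb=5/3$. Equivalently, $w=3c_0$ and $\wb=3c_0/5$, which is condition 3.
\end{proof}

\section{The Switching Speed as a Markov Function}\label{sec:markov}

Although closed forms are exceptional, the function $X$ has the same structure for all vehicles. Put $1/R=0$ if $R=\infty$, and let
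\[
 \Omega=(\CC\setminus\mathbb R)\cup(-R,1).
\]

\begin{theorem}\label{th:markov}
For all $k\in[0,1]$ and $b>0$, the function $X$ extends holomorphically to $\Omega$ and maps the upper half plane into the lower one. There is a finite positive measure $\mu$ on $[-1/R,1]$ such that
\begin{equation}\label{eq:markov}
 X(\zeta)=1-\zeta\int\frac{\dd\mu(t)}{1-t\zeta},\qquad \zeta\in\Omega .
\end{equation}
\end{theorem}

\begin{proof}
Since $q'(1)<0$, the function $X$ is holomorphic in a small disc about $0$, where $\operatorname{Im}X$ and $\operatorname{Im}\zeta$ have opposite signs. In that disc and on $(-R,1)$, equation~\eqref{eq:lambda} gives
\begin{equation}\label{eq:flow}
 \zeta X'(\zeta)=-1/\lambda(X(\zeta)).
\end{equation}
The vector field $-1/\lambda$ is holomorphic on $\CC\setminus\{0\}$ and real on the real axis. Let $\phi_\tau$ be its flow in real time $\tau$.

We claim that a solution $x(\tau)$ starting at a nonreal point exists for all $\tau\geq0$. By uniqueness, it stays in its open half plane as long as it exists. If it ceased to exist at a finite time $\tau_0$, it would tend to $0$ or to $\infty$ as $\tau\to\tau_0$.

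Near $0$ we have $\lambda(x)\sim Cx$ with $C>0$. Hence $\int_0^x\lambda=\psi(x)^2$ for a local coordinate $\psi$ with real Taylor coefficients. Along a solution $\psi^2$ has derivative $-1$. Convergence to $0$ would thus give $\psi(x(\tau))^2=\tau_0-\tau>0$, and $x(\tau)$ would be real.

If $k>0$, then near $\infty$ we have $\lambda(x)\sim-Cx^{-3}$ with another constant $C>0$. Hence $\int_\infty^x\lambda=\psi(1/x)^2$ for another real local coordinate $\psi$, and the same argument applies. If $k=0$, the vector field grows linearly, so $\infty$ cannot be reached in finite time. This proves the claim.

For $\zeta\in\Omega$ and $\tau$ large, put
\[
 X(\zeta)=\phi_\tau\big(X(e^{-\tau}\zeta)\big).
\]
By~\eqref{eq:flow}, this is independent of $\tau$ and agrees with the original function on $(-R,1)$. It is holomorphic because the flow depends holomorphically on the initial point. The sign of its imaginary part is preserved by the flow.

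Finally, $X(1/z)-1$ maps the upper half plane into itself. It is holomorphic outside $[-1/R,1]$, is real on the rest of the real axis, and is holomorphic with value $0$ at infinity. By the Nevanlinna representation it equals $\int(t-z)^{-1}\dd\mu(t)$ for a finite positive measure on $[-1/R,1]$. This is~\eqref{eq:markov}.
\end{proof}

\subsection{The series and its limit of convergence}

Write $U=1-X=\sum_{n\geq1}\gamma_n\zeta^n$, so that $\gamma_n=\int t^{n-1}\dd\mu$, and put $S=(1+k)U-kU^2$. Equation~\eqref{eq:flow} becomes $(1+k)\zeta(1-U)U'=S-S^2/(1+b)$. If $[\,\cdot\,]_n$ denotes the coefficient of $\zeta^n$, then
\begin{equation}\label{eq:rec}
 \gamma_1=-\frac1{q'(1)},\qquad
 (1+k)(n-1)\gamma_n=\Big(\frac{n(1+k)}2-k\Big)[U^2]_n-\frac{[S^2]_n}{1+b},\quad n\geq2 .
\end{equation}
The right side involves only earlier coefficients. The $\gamma_n$ can be computed once for each vehicle.

\begin{corollary}\label{cor:series}
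The series $x_\sigma=1-\sum_{n\geq1}\gamma_n\qs^n$ has radius of convergence $\min(1,R)$. If $R\geq1$, and in particular if $\ab\geq\ap$, it converges for all feasible data with $v_i\leq\vinf$. If $R<1$ and $v_i=v_f=0$, it converges for $L>L_c$ and diverges for $L<L_c$, where
\[
 L_c=\frac{\vinf}{w}\log\frac1R .
\]
\end{corollary}

\begin{proof}
The disc of radius $\min(1,R)$ lies in $\Omega$. The point $1$ is singular because $q'(0)=0$. If $R$ is finite, $-R$ is singular because $X$ is unbounded there. The other statements follow from~\eqref{eq:qs} and from $R\geq b$.
\end{proof}

\subsection{Rational approximations for all feasible data}

The same coefficients determine the solution even where the series diverges. Let $X_n$ be the $[n/n]$ Pad\'e approximant of $X$ at $0$, which is computed from $\gamma_1,\dots,\gamma_{2n}$.

\begin{corollary}\label{cor:pade}
For all feasible data with $v_i\neq\vinf$ and all $n\geq1$,
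\begin{equation}\label{eq:pade}
 0\leq\frac{X_n(\qs)-x_\sigma}{1-x_\sigma}\leq4\varrho^{2n},\qquad
 \varrho=\frac{|1-\sqrt Z|}{1+\sqrt Z}<1,\qquad Z=\frac{1-\qs}{1+\qs/R}.
\end{equation}
If $v_i>\vinf$, then $1<Z\leq x_i^2\big(1+(x_i-1)e^{x_i}\big)$, whatever the vehicle. In particular, the ratio in~\eqref{eq:pade} is at most $2^{2-n}$ when $\vinf<v_i\leq2\vinf$.
\end{corollary}

\begin{proof}
The first part is the classical estimate for Markov functions~\cite{Baker}, and we recall the argument. The function $X$ is not rational, since it has a square root singularity at $1$. So $\mu$ has infinite support. Let $\mu_n$ be its Gauss quadrature with $n$ nodes. Replacing $\mu$ by $\mu_n$ in~\eqref{eq:markov} gives $X_n$.

Let $P$ be a real polynomial of degree at most $n$ with $P(1/\qs)=1$. Then $(1-P(t)^2)/(1-t\qs)$ is a polynomial of degree at most $2n-1$, so
\[
 \frac{X_n(\qs)-x_\sigma}{\qs}=\int\frac{\dd(\mu-\mu_n)}{1-t\qs}=\int\frac{P(t)^2}{1-t\qs}\,\dd(\mu-\mu_n).
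\]
The kernel $1/(1-t\qs)$ is positive on $[-1/R,1]$. Choosing $P$ to vanish at the nodes gives the lower bound. Choosing the normalised Chebyshev polynomial of $[-1/R,1]$, for which $|P|\leq2\varrho^n$ on that interval, gives the upper bound.

Now let $v_i>\vinf$, so that $\qs<0$ and $1<x_\sigma\leq x_i$. For $x>1$, formulas~\eqref{eq:prq} and~\eqref{eq:qI} give respectively
\[
 -q(x)\leq(x-1)e^x,\qquad
 1+\frac{q(x)}R\geq\frac{1+b}{b+d(x)}\geq\frac1{d(x)}\geq\frac1{x^2}.
\]
This proves the bound on $Z$. If $x_i\leq2$, then $Z\leq4(1+e^2)<(3+2\sqrt2)^2$, and so $\varrho^2<1/2$.
\end{proof}

\section{Uniform Convergence of Newton's Method}\label{sec:newton}

We now assume $v_i<\vinf$, so that $\qs$ and $x_\sigma$ lie in $(0,1)$. The rate $\varrho$ tends to $1$ as $\qs\to1$, that is, for short manoeuvres at low speed. To obtain a bound that is uniform in all the data, we use the coordinates
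\[
 h=\frac{x}{1-x},\qquad z=\frac{1-q(x)}{q(x)},\qquad y=\log h,\qquad g=\log z .
\]
The map $g=G(y)$ is an increasing bijection of $\mathbb R$. Let $Y$ be its inverse. By~\eqref{eq:lambda},
\begin{equation}\label{eq:slope}
 Y'(g)=\frac1{G'(y)}=\frac{(1-q(x))(1+kx)(b+d(x))}{(1+k)(1+b)\,x^2}.
\end{equation}
We also put $\beta=b/(1+b)$ and $\epsilon=1-k$.

\begin{lemma}\label{lem:slope}
For all $k\in[0,1]$ and $b>0$, we have $\frac12\leq Y'\leq1$ and $|Y''|\leq\frac14$ on $\mathbb R$.
\end{lemma}

\begin{proof}
Since $x=X(1/(1+z))$, Theorem~\ref{th:markov} shows that $h$ extends to a holomorphic function of $z\in\CC\setminus(-\infty,0]$. It is positive for $z>0$ and preserves the upper half plane. Every such function has the exponential representation~\cite[Chapter~6]{SSV}
\[
 \log h=C+\int_0^\infty\Big(\frac t{1+t^2}-\frac1{t+z}\Big)\chi(t)\,\dd t,\qquad 0\leq\chi\leq1 .
\]
Differentiating with respect to $g$ and rescaling $t$ gives
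\[
 Y'=\int_0^\infty\frac{\chi(zt)}{(1+t)^2}\,\dd t\leq1,\qquad
 Y''=\int_0^\infty\frac{t-1}{(1+t)^3}\,\chi(zt)\,\dd t .
\]
The last kernel has integral $-\frac14$ on $(0,1)$ and $\frac14$ on $(1,\infty)$. Hence $|Y''|\leq\frac14$.

For the lower bound put $\nu=-\log q=\log(1+z)$, and regard $\Phi=\dd h/\dd\nu$ as a function of $h$. By~\eqref{eq:lambda},
\[
 h\Phi=\frac{1+kx}{1+k}\Big(h^2+\frac{2b+\epsilon}{1+b}\,h+\beta\Big).
\]
The first factor is nondecreasing and at least $\frac12$, so $\dd(h\Phi)/\dd h\geq h$. The function $N=2z-(1+z)h/\Phi$ tends to $0$ as $\nu\to0$, and
\[
 \frac{\dd N}{\dd\nu}=\frac{1+z}{\Phi}\Big(\frac{\dd(h\Phi)}{\dd h}-h\Big)\geq0 .
\]
Thus $N\geq0$, which means that $Y'=z\Phi/((1+z)h)\geq\frac12$.
\end{proof}

The next lemma supplies the starter.

\begin{lemma}\label{lem:start}
For $u\in(0,1)$ put $x=X(1-u)$ and
\[
 J(u)=(1-u)\,\frac{x^2}{1-x^2},\qquad J_0(u)=\beta u+\epsilon^2u^2 .
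\]
Then $\frac15J_0\leq J\leq6J_0$, for all $k\in[0,1]$ and $b>0$.
\end{lemma}

\begin{proof}
Let $j=x^2/(1-x^2)$, $\xi=x/(1+x)\in(0,\frac12)$ and $\delta=\epsilon/(1+k)$. With $\nu=-\log(1-u)$, equation~\eqref{eq:lambda} gives
\[
 \frac{\dd j}{\dd\nu}=\frac{2(1+kx)}{(1+k)(1+x)}\cdot\frac{b+d}{(1+b)(1-x^2)}
 =\big(1+\delta(1-2\xi)\big)\big(j+\beta+(1-\beta)\epsilon\xi\big).
\]
Since $J'=\dd j/\dd\nu-j$ and $(1-2\xi)j=\xi^2$, we obtain
\begin{equation}\label{eq:J}
 J'=\delta\xi^2+\big(1+\delta(1-2\xi)\big)\big(\beta+(1-\beta)\epsilon\xi\big).
\end{equation}
Put $W=\sqrt J$. Then $W\to0$ as $u\to0$, and
\[
 x=\frac{W}{\sqrt{1-u+W^2}},\qquad \xi=\frac{W}{W+\sqrt{1-u+W^2}} .
\]

\emph{Lower bound.} By~\eqref{eq:J}, $J'\geq\max(\beta,\epsilon\xi)$. In particular $J\geq\beta u$. At any point where $W<\epsilon u/2$ we have $u>2W$, so $1-u+W^2\leq(1-W)^2$ and $\xi\geq W$. At such a point $W'\geq\epsilon\xi/(2W)\geq\epsilon/2$. Hence $W-\epsilon u/2$ cannot become negative, and $J\geq\epsilon^2u^2/4$. The two estimates give $J_0\leq5J$.

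\emph{Upper bound.} We have $(1+\delta)\epsilon=2\delta$, $\delta\leq\epsilon\leq1$ and $\xi(2+\xi)\leq2x$. Thus~\eqref{eq:J} gives
\[
 J'\leq(1+\delta)\beta+\delta\xi(2+\xi)\leq2\beta+2\epsilon x,
 \qquad\text{and so}\qquad W'\leq\frac\beta W+\frac{\epsilon}{\sqrt{1-u}} .
\]
Let $V=\sqrt{2\beta u}+2\epsilon(1-\sqrt{1-u})$. At any point where $W>V$, the last inequality gives $W'\leq V'$. Hence $W\leq V\leq\sqrt{2\beta u}+2\epsilon u$. The Cauchy--Schwarz inequality yields $J\leq6J_0$.
\end{proof}

We obtain the starter by replacing $J$ with $J_0$. An algorithmic version of the following result is given in the Appendix.

\begin{theorem}\label{th:newton}
Let the data be feasible, with $v_i<\vinf$. Put
\[
 g_\star=\log\frac{1-\qs}{\qs},\qquad
 x^{(0)}=\sqrt{\frac{J_0(1-\qs)}{\qs+J_0(1-\qs)}},\qquad y_0=\log\frac{x^{(0)}}{1-x^{(0)}} .
\]
Define the Newton iterates $y_{n+1}=y_n-(G(y_n)-g_\star)/G'(y_n)$, and let $x^{(n)}=1/(1+e^{-y_n})$. Then, for all $n\geq1$,
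\begin{equation}\label{eq:bound}
 \Big|\log\frac{x^{(n)}}{x_\sigma}\Big|+\Big|\log\frac{1-x^{(n)}}{1-x_\sigma}\Big|
 \leq2\Big(\frac{\log6}{4}\Big)^{2^n}<2^{1-2^n}.
\end{equation}
\end{theorem}

\begin{proof}
Let $g_n=G(y_n)$, $\rho_n=|g_\star-g_n|$ and $y_\sigma=Y(g_\star)$. The two logarithms in~\eqref{eq:bound} have opposite signs, so the left side equals $|y_n-y_\sigma|$.

We first bound $\rho_0$. Regard $j=x^2/(1-x^2)$ as a function of $z$, and put
\[
 j_0(z)=z\Big(\beta+\epsilon^2\frac z{1+z}\Big).
\]
Lemma~\ref{lem:start} says that $\frac15\leq j/j_0\leq6$. With $z_0=e^{g_0}$ and $z_\star=e^{g_\star}$, the starter is defined by $j(z_0)=j_0(z_\star)$. Since $j_0(z)/z$ is nondecreasing,
\[
 \rho_0=\Big|\log\frac{z_\star}{z_0}\Big|\leq\Big|\log\frac{j_0(z_\star)}{j_0(z_0)}\Big|
 =\Big|\log\frac{j(z_0)}{j_0(z_0)}\Big|\leq\log6 .
\]
The Newton step can be written as $y_{n+1}=Y(g_n)+Y'(g_n)(g_\star-g_n)$. Taylor's formula and Lemma~\ref{lem:slope} give
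\[
 |y_{n+1}-y_\sigma|\leq\tfrac18\rho_n^2,\qquad
 \rho_{n+1}\leq2\,|y_{n+1}-y_\sigma|\leq\tfrac14\rho_n^2 .
\]
By induction $\rho_n\leq4(\rho_0/4)^{2^n}$, and~\eqref{eq:bound} follows.
\end{proof}

\begin{remark}
For $v_i=v_f=0$ the same bound holds for the logarithmic error of the minimum time. Indeed, the duration of the manoeuvre that switches at $x$ is
\[
 T(x)=\frac{\vinf}{\ap}\int_0^x\frac{1+b}{(1-u)(1+ku)(b+d(u))}\,\dd u .
\]
Since $(1+ku)(b+d(u))$ is increasing, $0<\dd T/\dd y=x(1-x)T'(x)\leq T(x)$.
\end{remark}

\section{Examples}\label{sec:ex}

The first example is the reference test of~\cite{BF}, with $c_0=c_1=0.01$, $\ap=\ab=2$, $v_i=6$, $v_f=5$ and $L=100$. Here $c_0^2<4\ab c_1$, so the solution for this vehicle is not expressible even in the wide sense. On the other hand, $R\geq1$ and $\qs\approx0.09$. The series converges, and $\varrho<0.051$. By Corollary~\ref{cor:pade}, the rational function $X_4$ gives $\vinf-v_\sigma$ with relative error below $2\cdot10^{-10}$, without iteration.

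The second example is the exceptional vehicle of Theorem~\ref{th:list}. In units where $c_0=c_1=1$ it has $\ap=2$, $\ab=4/25$ and $\vinf=1$. For a manoeuvre from rest to rest, the switching speed is the root in $(0,1)$ of the quartic
\[
 (1-v)\,(1+v/2)^2\,(1+5v)=e^{-3L}\,(1+5v/4)^4 .
\]
Here $R=64/125$. The series converges for $L>\log(5/4)$ and diverges for $L<\log(5/4)$.

The third example has $c_0=0$. Then $X(\zeta)=\sqrt{b(1-\zeta)/(b+\zeta)}$ and $R=b$. The sufficient condition $\ab\geq\ap$ in Corollary~\ref{cor:series} is thus also necessary for these vehicles. For them, the starter of Theorem~\ref{th:newton} is already exact.

\section{Conclusions, Future Work and Applications}

For $v_i\neq\vinf$, the numerical step in the semi-analytical solution can be replaced by radicals and quadratures only for the vehicles of Theorem~\ref{th:list}. For every vehicle with drag it can be replaced by a convergent sequence of rational functions of $\qs$. For $v_i<\vinf$, a fixed number of Newton steps achieves any prescribed relative accuracy in the switching speed, and no inner inversion of $s(t)$ is required. This gives a planner a worst case cost for the module.

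Two points remain open. For $v_i>\vinf$ our bound is independent of the vehicle but depends on $v_i/\vinf$, and we have not proved an iteration count that is uniform in that ratio. Also, all our bounds are for exact arithmetic. An implementation should evaluate $\log r$, which is a multiple of a stopping distance, with stable formulas such as those of~\cite{BF}. We have not analysed the rounding errors.

\section*{Appendix: Algorithm}

\begin{algorithm}[H]
\KwData{feasible $c_0,c_1,\ap,\ab,v_i,v_f,L$ with $c_0+c_1>0$ and $v_i<\vinf$}
\KwResult{$v_\sigma$ with logarithmic error below $2^{-63}$ in exact arithmetic}
Compute $\vinf$, $w$, $k$, $b$, and then $\qs$ from~\eqref{eq:qs}\;
$u\leftarrow1-\qs$;\quad $J_0\leftarrow bu/(1+b)+(1-k)^2u^2$\;
$x\leftarrow\sqrt{J_0/(\qs+J_0)}$;\quad $y\leftarrow\log\big(x/(1-x)\big)$\;
\For{$n=1$ \KwTo $6$}{
 Compute $q(x)$ from~\eqref{eq:prq} and $Y'$ from~\eqref{eq:slope}\;
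 $y\leftarrow y+Y'\log\dfrac{u\,q(x)}{\qs\,(1-q(x))}$;\quad $x\leftarrow1/(1+e^{-y})$\;
}
\Return $\vinf x$\;
\caption{Switching speed with a fixed number of steps}
\end{algorithm}

\end{document}
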